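\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\title{An elementary proof of the density characterization of the hazard rate
and reversed hazard rate orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let two real random variables have densities with respect to a common measure.
Sang\"uesa (2026) showed that the hazard rate and the reversed hazard rate
orders between them are each equivalent to an almost everywhere inequality
involving these densities. We give a short proof of this theorem in its full
generality. Both implications follow by looking at the sign of a linear
combination of the two survival functions. The proof needs no differentiation
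of measures, cumulative hazard functions, product integrals or Stieltjes
quotient rule, and it does not split the distributions into discrete and
continuous parts.
\end{abstract}

\bigskip\noindent
2020 Mathematics Subject Classification: 60E15; 62N05.

\bigskip\noindent
{\it Keywords and phrases}: Hazard rate order; Reversed hazard rate order;
Dominating measure; Sign change; Elementary proof

\section{Introduction}

The hazard rate order ($\leq_{\text{hr}}$) and the reversed hazard rate order
($\leq_{\text{rh}}$) are standard tools for comparing lifetimes and risks (see
M\"uller and Stoyan \cite{MS} and Shaked and Shanthikumar \cite{SS}). They ask
that the ratio of two survival functions, or of two distribution functions, be
monotone. For distributions with Lebesgue densities, one differentiates the
ratio to turn this requirement into a comparison of rates. For distributions on
the integers, one takes differences. Sang\"uesa \cite[Theorem 2.2]{Sa} recently
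proved that the comparison of rates characterizes both orders whatever the
dominating measure is, and applied this to bivariate characterizations and to
random sums. A treatment of the likelihood ratio order in the same generality
had been given by D\"umbgen and M\"osching \cite{DM}.

The proof in \cite{Sa} obtains one implication from the differentiation theorem
for measures, and the other from the formula that recovers a survival function
from its cumulative hazard. A shorter derivation is available if one quotes the
quotient rule for Lebesgue--Stieltjes integrals (cf.\ Ghatasheh \cite{Gh}),
which for survival functions is a form of the Duhamel equation (Gill and
Johansen \cite{GJ}). In either case, the work is done by a calculus for
functions with jumps.

The purpose of this note is to prove the theorem without such a calculus.
Instead of the ratio $\bar G/\bar F$ of the survival functions, we consider the
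differences $c\bar F-\bar G$, with $c$ constant. Their signs determine the
ratio, and their increments are integrals of the densities by linearity alone.
One implication then holds because a product of positive decreasing functions
is decreasing. The other holds because a function that decreases wherever it is
positive cannot climb from zero to a positive value. Section \ref{semain}
contains the theorem and its complete proof. Section \ref{secomp} compares this
proof with the two just mentioned.

\section{Main result}\label{semain}

Throughout, $X$ and $Y$ are real random variables with distribution functions
$F$ and $G$, and we put $\bar F=1-F$ and $\bar G=1-G$. The words increasing and
decreasing are meant in the weak sense, and $F(x^-)$ denotes a left limit. Let
$\mu$ be a measure on the Borel sets of $\mathbb R$ with respect to which $X$
and $Y$ have densities $f$ and $g$, so that
\[
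\bar F(x)=\int_{(x,\infty)}f\,d\mu,\qquad
\bar G(x)=\int_{(x,\infty)}g\,d\mu,\qquad x\in\mathbb R.
\]
No finiteness condition is imposed on $\mu$, and $0\cdot\infty=0$. After a
change on a null set, $f$ and $g$ are Borel functions with values in
$[0,\infty)$.

We will use one textbook fact. If $\varphi$ is $\mu$-integrable and $I$ is an
interval unbounded below, then
\begin{equation}\label{sign}
\int_{(x,y]}\varphi\,d\mu\geq0\ \text{ for all $x<y$ in $I$}
\quad\Longrightarrow\quad \varphi\geq0\ \text{ $\mu$-a.e.\ on $I$}.
\end{equation}
Indeed, the Borel sets $B\subseteq I$ with $\int_B\varphi\,d\mu\geq0$ form a
monotone class. It contains the field of finite disjoint unions of sets
$I\cap(x,y]$, $-\infty\leq x\leq y\leq\infty$, and hence the $\sigma$-field
they generate \cite[Theorem 3.4]{Bi}. In particular, it contains
$I\cap\{\varphi<0\}$, which is therefore null.

The two orders are defined as in \cite{Sa}.

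\begin{defn}\label{dford}
We write
\begin{enumerate}[(a)]
\item $X\leq_{\text{hr}}Y$ if $\bar F(x)\bar G(y)\geq\bar F(y)\bar G(x)$ for
all $x\leq y$;
\item $X\leq_{\text{rh}}Y$ if $F(x)G(y)\geq F(y)G(x)$ for all $x\leq y$.
\end{enumerate}
\end{defn}

\begin{thm}[Sang\"uesa \cite{Sa}]\label{main}
If the real random variables $X$ and $Y$ have densities $f$ and $g$ with
respect to a common measure $\mu$, then
\begin{enumerate}[(a)]
\item $X\leq_{\mathrm{hr}}Y\ \Longleftrightarrow\
f(x)\bar G(x)\geq g(x)\bar F(x)$ \ $\mu$-a.e.;
\item $X\leq_{\mathrm{rh}}Y\ \Longleftrightarrow\
f(x)G(x)\leq g(x)F(x)$ \ $\mu$-a.e.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with (a). Let $R=\bar G/\bar F$ on the interval $J=\{\bar F>0\}$. The
inequality in Definition \ref{dford}(a) is trivial when $y\notin J$, and the
density inequality is trivial when $x\notin J$. So we have to show that
\[
R\text{ is increasing on }J
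\quad\Longleftrightarrow\quad g\leq Rf\ \text{ $\mu$-a.e.\ on }J.
\]
For a constant $c$, put
\begin{equation}\label{Dc}
D_c(x):=\bigl(c-R(x)\bigr)\bar F(x)=\int_{(x,\infty)}(cf-g)\,d\mu,
\qquad x\in J.
\end{equation}

Suppose that $R$ is increasing. The set $\{R<c\}$ is then empty or an interval
unbounded below. On this set $D_c$ is decreasing, being a product of two
positive decreasing functions. By (\ref{sign}), $g\leq cf$ a.e.\ on $\{R<c\}$.
Hence, for all $x\in J$ outside a single null set, $g(x)\leq cf(x)$ for every
rational $c>R(x)$. This gives $g(x)\leq R(x)f(x)$.

Conversely, suppose that $g\leq Rf$ a.e.\ on $J$. Then, for every $c$,
\begin{equation}\label{pos}
cf-g\geq0\quad\text{$\mu$-a.e.\ on }\{R<c\}=\{D_c>0\}.
\end{equation}
Assume that $R(x)>R(y)$ for some $x<y$ in $J$. Take $c=R(x)$, so that
$D_c(x)=0<D_c(y)$, and let $s=\sup\{u\in[x,y]:D_c(u)\leq0\}$. As $D_c>0$ on
the (possibly empty) interval $(s,y]$, (\ref{Dc}) and (\ref{pos}) give
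\[
D_c(s)=D_c(y)+\int_{(s,y]}(cf-g)\,d\mu>0.
\]
Thus $D_c>0$ on $[s,y]$, and for the same reason
\[
D_c(s^-)=D_c(y)+\int_{[s,y]}(cf-g)\,d\mu>0.
\]
So $D_c>0$ on $(s-\varepsilon,s]$ for some $\varepsilon>0$, which contradicts
the definition of $s$. This proves (a).

For (b), apply (a) to the pair $(-Y,-X)$ and the measure $B\mapsto\mu(-B)$. At
the point $-x$, these variables have densities $g(x)$, $f(x)$ and survival
functions $G(x^-)$, $F(x^-)$. Therefore
\begin{multline*}
F(x^-)G(y^-)\geq F(y^-)G(x^-)\ \text{ for all }x\leq y\\
\Longleftrightarrow\quad f(x)G(x^-)\leq g(x)F(x^-)\ \text{ $\mu$-a.e.}
\end{multline*}
The first condition is equivalent to $X\leq_{\text{rh}}Y$, by taking one-sided
limits in $x$ and $y$. The second is equivalent to $fG\leq gF$ a.e., because
\[
f(x)\bigl(G(x)-G(x^-)\bigr)=f(x)g(x)\mu(\{x\})
=g(x)\bigl(F(x)-F(x^-)\bigr).\qedhere
\]
\end{proof}

\begin{rem}
The devices combined above are classical. Reading the monotonicity of a ratio
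from the signs of linear combinations is standard in total positivity (Karlin
\cite{Ka}). Looking at the last point where an inequality holds is the usual
way to prove comparison theorems for differential inequalities (Walter
\cite{Wa}). Level sets of a monotone function are used to pass from intervals
to densities in the proof of \cite[Lemma 23]{DM}. The deduction of (b) from
(a), by reflection and cancellation of the atoms, is the one in \cite{Sa} (see
also \cite[Theorem 1.3.10]{MS}). The contribution of this note is the proof of
(a).
\end{rem}

\begin{example}
Let $\mu$ be counting measure on $\mathbb Q$, let $Y$ be rational-valued with
positive mass at every rational, and let $X$ be the minimum of two independent
copies of $Y$. Then $\bar F=\bar G^2$ and $f=g(2\bar G+g)$. Both conditions in
Theorem \ref{main}(a) hold, since
\[
R=1/\bar G\qquad\text{and}\qquad f\bar G-g\bar F=g\bar G(\bar G+g)\geq0.
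\]
Here the atoms are dense and every nondegenerate interval has infinite measure.
The densities are thus not limits of quotients of measures of intervals, and a
proof by differentiation must first change the dominating measure. The proof
above covers this situation as it stands.
\end{example}

\section{Comparison with other proofs for the hr and rh orders}\label{secomp}

In \cite{Sa}, the density inequality in (a) is deduced from the order by means
of the differentiation theorem
\[
f(x)=\lim_{h\downarrow0}\frac{F(x+h)-F(x-h)}{\mu((x-h,x+h])}
\qquad\mu\text{-a.e.}
\]
For the converse, the order is first expressed through residual lifetimes. The
survival function of each residual lifetime is then written in terms of its
cumulative hazard $\Lambda$ as
\[
\exp\{-\Lambda^{\mathrm{cont}}(x)\}\prod_{u\leq x}
\bigl(1-\Lambda(u)+\Lambda(u^-)\bigr),
\]
where $\Lambda^{\mathrm{cont}}$ is the continuous part of $\Lambda$. Finally,
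the exponential factors and the products are compared separately. Both
displayed formulas are substantial results quoted from the literature. In
Section \ref{semain}, the first is replaced by the factorization (\ref{Dc})
together with (\ref{sign}). The second is replaced by integrating (\ref{pos})
over $(s,y]$ and over $[s,y]$.

The shortest alternative we know starts from the Stieltjes quotient rule
\begin{equation}\label{quot}
R(y)-R(x)=\int_{(x,y]}
\frac{f(u)\bar G(u)-g(u)\bar F(u)}{\bar F(u)\bar F(u^-)}\,d\mu(u),
\qquad x<y\text{ in }J,
\end{equation}
and should be regarded as folklore. A formula of this type is used in
\cite[proof of Theorem 6.4]{Gh} to obtain a monotone form of l'Hospital's rule.
Part (a) follows quickly from (\ref{quot}), but (\ref{quot}) is a quantitative
version of (a) and holds its difficulty. To establish it, one has to identify
the Stieltjes measure of a nonlinear function of two discontinuous functions.
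This can be done by differentiation of measures as in \cite{Gh}, by product
integration as in \cite{GJ}, by integration by parts for functions of bounded
variation, or by a limit along partitions. After that, one still needs the
reduction to $J$, the fact (\ref{sign}) and the reflection for part (b). Our
proof shares these three routine steps and omits the identification
altogether. In part (a), the only functions we integrate are the linear
combinations $cf-g$.

\end{document}
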